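\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\large\bf Separating the Mean and Variance of a Random Helmholtz Source\\ by Statistical Phaseless Data Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
We study the recovery of a random source $g+\sigma\dot W$ in the Helmholtz equation from statistics of the intensity $|u|^2$. Chen, Liu, Sun, Wang and Zheng treated the planar problem with reference point sources and left its stability open. We use no reference source. We show that $\E|u|^2$ and $\Var|u|^2$, on any arc and any band of wavenumbers, determine $\sigma^2$, and determine $g$ up to sign. For $H^s$ sources, $N$ receivers, $N$ wavenumbers and data error $e^{-L}$, the error in the source is $O(N^{-s}+(\log L/L)^s)$. Both terms are optimal, even if reference sources are allowed, and we find the sharp dependence on the bandwidth. If either $g$ or $\sigma^2$ is known to be smooth, the mean intensity alone determines both functions, with logarithmic stability when $\sigma^2$ is of Gevrey class. In three dimensions, with a planar detector, the mean intensity is not enough, but the two statistics together again give uniqueness.

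\smallskip
{\bf keywords}: Stochastic Helmholtz equation; Inverse random source problem; Phase retrieval; Optimal stability

\section{Introduction}
The field of a random source has a coherent part, radiated by the mean of the source, and an incoherent part, radiated by its fluctuations. When the phase is measured, averaging the field separates the two \cite{BCL}. Stability estimates in this situation, based on moments or correlations of the field, are given in \cite{LY,LL,WXZ,MH,QXZ}. When only the intensity is measured, the two parts are mixed in the data.

For deterministic sources, the missing phase is usually supplied by known point sources \cite{ZGLL,JLZ}. For centred random sources, Li, Helin and Li \cite{LHL} recover the strength from high-frequency averages of the intensity on an open set of receivers. The work closest to ours is that of Chen, Liu, Sun, Wang and Zheng \cite{CLSWZ}, in which the mean and the variance are both unknown. We adopt their model,
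\begin{equation}
\Delta u+k^2u=g+\sigma\dot W\quad\text{in }\R^2,
\end{equation}
with the Sommerfeld radiation condition and real Gaussian white noise $\dot W$. Put $q=\sigma^2$. A \emph{source} is a pair $f=(g,q)$ of real functions in $L^2(\R^2)$ that vanish outside $\Omega_0=(-a,a)^2$, with $q\ge0$. The field is the mild solution \cite{BCL}
\begin{equation}\label{mild}
u(x,k)=\int G_k(x,y)g(y)\dd y+\int G_k(x,y)\sigma(y)\dd W_y,\qquad G_k(x,y)=-\frac{\ii}{4}H_0^{(1)}(k|x-y|).
\end{equation}
The receivers lie on the circle $\partial B_R$, where $R>\sqrt2a$. The following problem is posed in \cite{CLSWZ}.

\medskip
\textbf{(IRSP)} Find $f$ from $I=\E|u(x,k)|^2$ and $V=\Var|u(x,k)|^2$, given for $x$ in a set $X\subset\partial B_R$ and $k$ in a set $\K\subset(0,\infty)$.

\medskip
Since $(g,q)$ and $(-g,q)$ have the same data, we measure errors by
\[
d(f_1,f_2)=\min_\pm\|g_1\pm g_2\|_{L^2}+\|q_1-q_2\|_{L^2}.
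\]
In \cite{CLSWZ} the data are enlarged. At least twenty reference point sources are used, and nine statistics are recorded at each receiver. These give the mean and covariance of $u(x,k)$ with Lipschitz stability. The estimates for the source in that paper require statistics of $u$ on the whole plane, and the last remark of its Section 3 leaves open the stability of the source with respect to the phaseless data on the circle.

We answer this question using only the original data of (IRSP). Our results are the following.
\begin{itemize}
\item The pair $(I,V)$ determines $(\pm g,q)$ (Theorem \ref{uniq}). We prove a stability estimate from discrete data on an arbitrary arc, uniformly in the bandwidth (Theorem \ref{main}), together with matching lower bounds for the mean and for the variance (Theorem \ref{lower}).
\item For smooth sources one statistic is enough. Both unknown functions are determined by $I$ alone, and also by $V$ alone if $q\ne0$ (Theorem \ref{single}). Recovery from $I$ is logarithmically stable for Gevrey variances (Theorem \ref{gevrey}) and does not require Gaussian noise.
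\item In three dimensions $(I,V)$ on a piece of a plane determines $(\pm g,q)$, whereas $I$ does not determine $q$ (Theorem \ref{three}).
\end{itemize}

Several of the tools have precedents. Analytic continuation in the wavenumber was used for phaseless problems by Klibanov \cite{K}, and low-frequency expansions were used to determine sources by Liu and Uhlmann \cite{LU}. Deng, Liu, Miao and Zheng \cite{DLMZ} compare logarithmic terms of such an expansion in a phaseless photo-thermal problem. For the extrapolation of band-limited data with phase, see Isaev and Novikov \cite{IN}. Our lower bounds use a counting argument in the spirit of Mandache \cite{M} and the familiar instability of phase retrieval for sums and differences of separated functions, cf.\ \cite{CCD}.

Section \ref{s2} derives the phase retrieval formulas. Section \ref{s3} treats uniqueness, stability and optimality for the source. Section \ref{s4} deals with a single statistic and Section \ref{s5} with three dimensions. Section \ref{s6} concludes, and an oscillatory integral is estimated in the Appendix.

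\section{Phase retrieval formulas}\label{s2}
Fix $0<k_0<k_1$ and an arc $\Gamma\subset\partial B_R$ of positive length.

\begin{defn}
Let $K\in[k_1,\infty]$ and $N\in[1,\infty]$. A set $X\times\K\subset\Gamma\times[k_0,K]$ is \emph{$N$-admissible} if $X$ meets every closed subarc of $\Gamma$ of angle $1/N$, and $\K$ meets every interval $[k,e^{1/N}k]\subset[k_0,K]$. For $N=\infty$ we take all $x\in\Gamma$ and all finite $k\in[k_0,K]$.
\end{defn}

For fixed finite $K$, uniform grids of $O(N)$ receivers and $O(N)$ wavenumbers are admissible. In all quantitative statements we assume $\|g\|_{L^2},\|q\|_{L^2}\le M$. The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $a,R,\Gamma,k_0,k_1,M$ and on the Sobolev index $s$ introduced later. The standard facts on Bessel functions that we use are in \cite[Chapter 10]{DLMF}.

Fix $x\in\partial B_R$ and write $r=|x-y|\in[r_0,2R]$, where $r_0=R-\sqrt2a$. Note that $|G_k|\le C$ for $k\ge k_0$. By the It\^o isometry,
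\begin{equation}\label{hPQ}
h:=\E u=\int G_kg,\qquad P:=\E(u-h)^2=\int G_k^2q,\qquad Q:=\E|u-h|^2=\int|G_k|^2q.
\end{equation}
These determine the law of $u(x,k)$. The variances of $\Re u$ and $\Im u$ are $(Q\pm\Re P)/2$, and their covariance is $\Im P/2$. We have $I=|h|^2+Q$, and we put $S:=\E u^2=h^2+P$.

\subsection{Recovering the second moment}
Choose a scale $\kappa\ge k_1$ and set $\zeta=k^2/\kappa^2$ and $\lambda=\log\zeta$. The series for $Y_0$ gives
\begin{equation}\label{G}
4\pi G_k=(\lambda-\pi\ii)J_0(kr)+Z,
\end{equation}
where, with Euler's constant $\gamma_E$,
\[
Z=2\Big(\log\frac{\kappa r}2+\gamma_E\Big)J_0(kr)-2\sum_{j\ge1}\Big(1+\dots+\frac1j\Big)\frac{(-k^2r^2/4)^j}{j!^2}.
\]
Both $J_0(kr)$ and $Z$ are entire in $\zeta$ and real for real $\zeta$. We call a finite sum $F=\sum_jA_j(\zeta)\lambda^j$ with entire $A_j$ a \emph{logarithmic polynomial}, and the $A_j$ its coefficients.

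\begin{lem}\label{qual}
If a logarithmic polynomial vanishes on a bounded infinite subset of $(0,\infty)$, then all its coefficients vanish.
\end{lem}
\begin{proof}
Otherwise let $l$ be the least order of vanishing of the $A_j$ at $0$. Then $F=\zeta^l(p(\log\zeta)+o(1))$ as $\zeta\downarrow0$, with a nonzero polynomial $p$. So $F$ has no zeros near $0$. Being analytic, it has finitely many zeros in each bounded subset of $(0,\infty)$.
\end{proof}

By \eqref{G}, the functions $h$, $|h|^2$, $Q$ and $I$ are logarithmic polynomials of degree at most two. Their coefficients satisfy
\begin{equation}\label{growth}
\max_{|\zeta|\le\rho}|A_j(\zeta)|\le C\exp(C\kappa\sqrt\rho),\qquad\rho\ge1.
\end{equation}
The coefficients of $\lambda^2$ in $16\pi^2|h|^2$ and $16\pi^2Q$ are $m^2$ and $v$, where
\begin{equation}\label{mv}
m=\int J_0(kr)g(y)\dd y,\qquad v=\int J_0(kr)^2q(y)\dd y.
\end{equation}
For $F$ of degree at most two, define
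\begin{equation}\label{T}
\mathcal TF=F-\pi\ii A_1-2\pi\ii(\lambda-\pi\ii)A_2.
\end{equation}
This is the average of $F(k)$ and its analytic continuation to $e^{-\pi\ii}k$. Write $J=J_0(kr)$, and let primes denote values at a second point $y'$. Then
\begin{align*}
16\pi^2\Re(G_k\overline{G_k'})&=(\lambda^2+\pi^2)JJ'+\lambda(JZ'+ZJ')+ZZ',\\
16\pi^2G_kG_k'&=(\lambda-\pi\ii)^2JJ'+(\lambda-\pi\ii)(JZ'+ZJ')+ZZ',
\end{align*}
and $\mathcal T$ maps the first line to the second. Integrating against $g(y)g(y')$, or setting $y'=y$ and integrating against $q$, we obtain
\begin{equation}\label{TI}
\mathcal T|h|^2=h^2,\qquad\mathcal TQ=P,\qquad\mathcal TI=S.
\end{equation}

\subsection{Recovering expectation, variance and covariance}
Let $w=u-h$, so that $|u|^2=|h|^2+2\Re(\bar hw)+|w|^2$. Since $w$ is centred Gaussian, the last two terms are uncorrelated, and Isserlis' formula gives $\Var|w|^2=Q^2+|P|^2$. Hence
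\begin{equation}\label{V}
V=Q^2+|P|^2+2Q|h|^2+2\Re(P\bar h^2)=I^2+|S|^2-2|h|^4.
\end{equation}

\begin{thm}\label{PR}
At a single receiver, the values of $I$ and $V$ on any bounded infinite set of wavenumbers determine $P$, $Q$ and $h^2$ for all $k>0$. Explicitly,
\begin{equation}
|h|^2=\sqrt{\tfrac12\big(I^2+|\mathcal TI|^2-V\big)},\qquad h^2=\mathcal T|h|^2,\qquad Q=I-|h|^2,\qquad P=\mathcal TQ.
\end{equation}
\end{thm}
\begin{proof}
The formulas follow from \eqref{TI} and \eqref{V}. By Lemma \ref{qual}, the data determine the coefficients of $I$, and hence $\mathcal TI$. The first formula then gives $|h|^2$ on the measured set, and Lemma \ref{qual} determines its coefficients.
\end{proof}

\subsection{Stability of phase retrieval}
We use the following bound several times. Suppose $z_1,\dots,z_p$ lie in the disc $|z|\le T$ and $|z_i-z_j|\ge\beta|i-j|/p$. By Lagrange's formula, every polynomial $W$ of degree less than $p$ satisfies
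\begin{equation}\label{Lag}
\max_{|z|\le T}|W|\le\frac{(4Tp/\beta)^{p-1}}{(p-1)!}\max_i|W(z_i)|\le C(T,\beta)^p\max_i|W(z_i)|.
\end{equation}
In particular, if $|W|\le1$ on a fixed interval, its coefficients are at most $C^p$.

Let $X\times\K$ be $N$-admissible and $k_1\le\kappa\le K$. The band $\mathbb B_\kappa=[\kappa k_0/k_1,\kappa]$ corresponds to $-b\le\lambda\le0$, where $b=2\log(k_1/k_0)$. If $p\le bN/4$, we can cut this interval into $2p$ equal pieces and choose a point of $\K$ in every second piece. This gives nodes with $|\lambda_i-\lambda_j|\ge b|i-j|/(2p)$.

\begin{lem}\label{quant}
There is a constant $\Lambda$ with the following property. Let $F=\sum_{j=0}^2A_j\lambda^j$ satisfy \eqref{growth}, and let $|F|\le\delta$ on $\K\cap\mathbb B_\kappa$. Then, for every integer $n$ with $2\kappa\le n\le N/\Lambda$,
\[
\max_j\max_{|\zeta|\le1}|A_j(\zeta)|\le C^n\big(\delta+(\kappa/n)^{2n}\big).
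\]
\end{lem}
\begin{proof}
Let $W_j$ be the Taylor polynomial of $A_j$ of degree $n-1$. Cauchy's inequalities with $\rho=(n/\kappa)^2\ge4$ give
\begin{equation}\label{tail}
|A_j(\zeta)-W_j(\zeta)|\le C^n(\kappa/n)^{2n}|\zeta|^n,\qquad|\zeta|\le1.
\end{equation}
It remains to bound $B=\max_j\max_{|\zeta|=1}|W_j|$. Put $\Phi(\lambda)=\sum_jW_j(e^\lambda)\lambda^j$ and $T=\max(b,3\pi)$. For $\lambda\in\ii[-\pi,\pi]$, the values $\Phi(\lambda)$ and $\Phi(\lambda\pm2\pi\ii)$ determine the three numbers $W_j(e^\lambda)$ through a Vandermonde system with uniformly bounded inverse. Also $|W_j(\zeta)|\le B\max(1,|\zeta|)^n$. Thus
\[
B\le C\max_{|\lambda|\le T}|\Phi|,\qquad\max_{|\lambda|=5T}|\Phi|\le Ce^{5Tn}B.
\]
Interpolate $\Phi$ at $p$ nodes chosen as above. At the nodes, $|\Phi|\le\delta+C^n(\kappa/n)^{2n}$. By Hermite's contour formula, the interpolation error on $|\lambda|\le T$ is at most $\frac54\,2^{-p}\max_{|\lambda|=5T}|\Phi|$. With \eqref{Lag} this yields
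\[
B\le C^p\big(\delta+C^n(\kappa/n)^{2n}\big)+C2^{-p}e^{5Tn}B.
\]
Take $p=\Lambda_0n$, with a fixed integer $\Lambda_0$ so large that the last term is at most $B/2$. The nodes exist if $\Lambda\ge4\Lambda_0/b$.
\end{proof}

From now on, subscripts $1$ and $2$ on the quantities above refer to two sources $f_1$ and $f_2$.

\begin{thm}\label{PRstab}
Let $2\kappa\le n\le N/\Lambda$ and $\eta=(\kappa/n)^n$. Suppose that, at a receiver $x$, we have $|I_1-I_2|+|V_1-V_2|\le\eta^2$ on $\K\cap\mathbb B_\kappa$. Then
\begin{align}
|h_1^2-h_2^2|+|P_1-P_2|+|Q_1-Q_2|&\le C^n\eta\qquad\text{on }\mathbb B_\kappa,\\
|m_1^2-m_2^2|+|v_1-v_2|&\le C^n\eta\qquad\text{for complex }|\zeta|\le1.\label{mvstab}
\end{align}
\end{thm}
\begin{proof}
By Lemma \ref{quant}, the coefficients of $I_1-I_2$ are at most $C^n\eta^2$ on the unit disc. By \eqref{T} and \eqref{TI}, $|S_1-S_2|\le C^n\eta^2$ on $\mathbb B_\kappa$. Since $I_i$ and $S_i$ are bounded, \eqref{V} gives
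\[
\big(|h_1|^2-|h_2|^2\big)^2\le\big||h_1|^4-|h_2|^4\big|\le C^n\eta^2\qquad\text{on }\K\cap\mathbb B_\kappa.
\]
A second application of Lemma \ref{quant} bounds the coefficients of $|h_1|^2-|h_2|^2$ by $C^n\eta$ on the unit disc. The same bound follows for those of $Q_1-Q_2$, because $Q=I-|h|^2$. Now use \eqref{TI} and \eqref{mv}.
\end{proof}

\begin{rem}
For data error $\epsilon$, take $\kappa=k_1$ and the largest $n$ with $\epsilon\le\eta^2$. If $N\ge\Lambda n$, the bound is $\epsilon^{1/2-o(1)}$. This is weaker than the Lipschitz bound of \cite{CLSWZ}, which moreover holds at each wavenumber separately. The next section shows that, on a fixed band, the difference does not affect the order of the error in the source.
\end{rem}

\section{Stochastic inverse problem}\label{s3}
\subsection{Integral equations}
We now solve the equations \eqref{mv} for $g$ and $q$. For $x=R(\cos\theta,\sin\theta)$ let
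\[
\mathcal M_j\phi(x)=\int\Big(\frac{|x-y|}{2R}\Big)^{2j}\phi(y)\dd y.
\]
This is a trigonometric polynomial in $\theta$ of degree at most $j$. The power series of $J_0$ and $J_0^2$ give
\begin{equation}\label{series}
m=\sum_{j\ge0}\frac{(-\kappa^2R^2\zeta)^j}{j!^2}\mathcal M_jg,\qquad
v=\sum_{j\ge0}\binom{2j}{j}\frac{(-\kappa^2R^2\zeta)^j}{j!^2}\mathcal M_jq.
\end{equation}

We need one fact from function theory. Let $F$ be holomorphic near $|z|\le\rho$ with $|F|\le B$ there, and let the mean of $\log|F|$ on $|z|=\rho$ be at most $\log\delta$. Then
\begin{equation}\label{Har}
|F(z)|\le B^{2/3}\delta^{1/3}\qquad\text{for }|z|\le\rho/2.
\end{equation}
Indeed, $\log(|F|/B)$ is subharmonic and nonpositive, and the normalized Poisson kernel is at least $1/3$ at these points.

The next lemma is a quantitative form of the classical injectivity of circular means centred on a circle, for which see \cite{FHR}.

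\begin{lem}\label{linear}
Let $\phi$ vanish outside $\Omega_0$, let $\|\phi\|_{L^2}\le2M$, and let $\ell\ge1$ be an integer. If $|\mathcal M_j\phi|\le e^{-\ell}$ on $\partial B_R$ for $0\le j<\ell$, then
\[
|\hat\phi(\xi)|\le C2^{-\ell/20}\qquad\text{for }|\xi|\le\ell/(60R).
\]
\end{lem}
\begin{proof}
Put $\rho=\ell/(10R)$. Since $|\mathcal M_j\phi|\le C$ for all $j$, for complex $|k|\le\rho$ we have
\[
\Big|\int J_0(k|x-y|)\phi(y)\dd y\Big|\le e^{-\ell}e^{\ell/5}+C\sum_{j\ge\ell}(e/10)^{2j}\le Ce^{-4\ell/5}.
\]
By Graf's addition theorem, the Fourier coefficients in $\theta$ of this integral are $J_\nu(kR)\phi_\nu(k)$, where
\[
\phi_\nu(k)=\int J_\nu(k|y|)e^{-\ii\nu\arg y}\phi(y)\dd y,\qquad|\phi_\nu(k)|\le Ce^{\ell/10}.
\]
Let $|\nu|\le\ell/20$. By Jensen's formula, the mean of $\log|J_\nu(kR)|$ on $|k|=\rho$ is at least $\log\big((\ell/20)^{|\nu|}/|\nu|!\big)\ge0$. So the mean of $\log|\phi_\nu|$ is at most $\log(Ce^{-4\ell/5})$, and \eqref{Har} gives $|\phi_\nu|\le Ce^{-\ell/5}$ for $|k|\le\rho/2$.

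If $|\nu|>\ell/20$ and $0\le k\le\rho/6$, then $|J_\nu(k|y|)|\le(\ell/120)^{|\nu|}/|\nu|!\le2^{-|\nu|}$. The Jacobi--Anger expansion gives $|\hat\phi(\xi)|\le\sum_\nu|\phi_\nu(|\xi|)|$, and summing over $\nu$ proves the lemma.
\end{proof}

\begin{thm}\label{uniq}
Let $X\subset\partial B_R$ be infinite, and let $\K\subset(0,\infty)$ be bounded and infinite. If $I_1=I_2$ and $V_1=V_2$ on $X\times\K$, then $g_1=\pm g_2$ and $q_1=q_2$.
\end{thm}
\begin{proof}
By Theorem \ref{PR} and Lemma \ref{qual}, $v_1=v_2$ and $m_1^2=m_2^2$ at each $x\in X$. Since the $m_i$ are entire in $\zeta$, we have $m_1=\varsigma m_2$ with a sign $\varsigma$ depending only on $x$. One sign occurs for infinitely many $x$. For this sign, \eqref{series} shows that the trigonometric polynomials $\mathcal M_j(g_1-\varsigma g_2)$ and $\mathcal M_j(q_1-q_2)$ have infinitely many zeros, so they vanish. Let $\ell\to\infty$ in Lemma \ref{linear}.
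\end{proof}

\subsection{Stability of the source}
For $s>0$, let $\mathcal C$ be the set of sources with $\|g\|_{H^s(\R^2)},\|q\|_{H^s(\R^2)}\le M$. For $0<\epsilon\le e^{-1}$ put
\[
L=\log\frac1\epsilon,\qquad N_\epsilon=\frac{L}{\log(e+L/K)}.
\]

\begin{thm}\label{main}
Let $K\in[k_1,\infty]$ and $N\in[1,\infty]$, and let $X\times\K$ be $N$-admissible. If $f_1,f_2\in\mathcal C$ and $|I_1-I_2|+|V_1-V_2|\le\epsilon$ on $X\times\K$, then
\begin{equation}\label{mainest}
d(f_1,f_2)\le C\big(N^{-s}+N_\epsilon^{-s}\big),
\end{equation}
where $C$ does not depend on $K$, $N$ or $\epsilon$.
\end{thm}
\begin{proof}
\textbf{Step 1: parameters.} Enlarge $\Lambda$ so that, whenever $n\le N/\Lambda$, the set $X$ contains $2n$ points of a half circle with mutual angles at least $c/n$. Let $D\ge e$ be a constant, to be fixed in Step 3. Until then the constants $C$ do not depend on $D$. Set
\[
n=\Big\lfloor\min\Big(\frac N\Lambda,\frac{N_\epsilon}{2\log D}\Big)\Big\rfloor,\qquad\kappa=\min(K,n/D).
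\]
If $n<\max(24,Dk_1)$, then \eqref{mainest} follows from $d\le4M$. Otherwise $\kappa\ge k_1$, and we put $t=n/\kappa=\max(n/K,D)$. As $n\le L$, we have $\log t\le\log D\cdot\log(e+L/K)$, so $2n\log t\le L$. Thus $\epsilon\le\eta^2$ for $\eta=t^{-n}$, and \eqref{mvstab} holds at every $x\in X$.

\textbf{Step 2: moments at the receivers.} On $|\zeta|\le1$ both factors of $(m_1-m_2)(m_1+m_2)$ are at most $Ce^{2R\kappa}\le C^n$. By \eqref{mvstab}, one of them has logarithmic mean at most $\frac12\log(C^n\eta)$ on $|\zeta|=1$. By \eqref{Har} there is a sign $\varsigma(x)$ such that
\[
|m_1-\varsigma(x)m_2|+|v_1-v_2|\le C^n\eta^{1/6},\qquad|\zeta|\le\tfrac12.
\]
Let $\ell=\lfloor n/24\rfloor$, and let $\phi$ be $g_1-\varsigma(x)g_2$ or $q_1-q_2$. Cauchy's inequalities and \eqref{series} give, for $j<\ell$,
\begin{equation}\label{mom}
|\mathcal M_j\phi(x)|\le C^n\eta^{1/6}\frac{2^jj!^2}{(\kappa R)^{2j}}\le C^nt^{2j-n/6}\le C^nD^{-n/12}.
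\end{equation}

\textbf{Step 3: moments on the circle.} Among the $2n$ separated receivers, one sign $\varsigma$ occurs at least $n$ times. Let $\phi$ now be $g_1-\varsigma g_2$ or $q_1-q_2$. For $j<\ell$, the function $e^{\ii j\theta}\mathcal M_j\phi$ is a polynomial in $e^{\ii\theta}$ of degree at most $2j<n$. Applying \eqref{Lag} at $n$ receivers with sign $\varsigma$, we get from \eqref{mom} that
\[
|\mathcal M_j\phi|\le C_*^nD^{-n/12}\qquad\text{on }\partial B_R,
\]
with $C_*\ge1$ independent of $D$. Fix $D=(eC_*)^{12}$. The right side is then $e^{-n}$, so Lemma \ref{linear} applies. Plancherel's theorem and the $H^s$ bound give
\[
\|\phi\|_{L^2}\le C\ell2^{-\ell/20}+C\ell^{-s}\le Cn^{-s}.\qedhere
\]
\end{proof}

\subsection{Optimality}
\begin{thm}\label{lower}
There is $c>0$ such that the following statements hold. In each of them one may require $q_1=q_2=0$, or instead require $g_1=g_2=0$.

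(i) For any set $\K$ of $N$ wavenumbers there are $f_1,f_2\in\mathcal C$ with $d(f_1,f_2)\ge cN^{-s}$ whose functions $h,P,Q$ agree on $\partial B_R\times\K$.

(ii) For any $K\in[k_1,\infty]$ and $0<\epsilon\le e^{-1}$ there are $f_1,f_2\in\mathcal C$ with $d(f_1,f_2)\ge cN_\epsilon^{-s}$ and
\[
|I_1-I_2|+|V_1-V_2|\le\epsilon\qquad\text{on }\partial B_R\times[k_0,K].
\]
If $K\le L$, one may also require $|h_1-h_2|+|P_1-P_2|+|Q_1-Q_2|\le\epsilon$ there.
\end{thm}
\begin{proof}
We construct functions $\phi_\pm\ge0$ and take for $f_1,f_2$ either $(\phi_\pm,0)$ or $(0,\phi_\pm)$.

Fix a nonzero $\psi\ge0$ in $C_c^\infty(0,1)$. The $p$ radial functions $\psi(2p|y|/a-i)$, $p\le i<2p$, have disjoint supports in $a/2<|y|<a$. On their real span $E_p$ we have $\|\phi\|_{H^s}\le Cp^s\|\phi\|_{L^2}$. This follows by differentiation for integer $s$, and by interpolation otherwise.

Any $p-1$ real homogeneous linear conditions are met by some $\phi\in E_p$ with $\|\phi\|_{L^2}=cp^{-s}$. Its positive and negative parts $\phi_\pm$ lie in $E_p$. For small $c$ the corresponding sources belong to $\mathcal C$, and $d(f_1,f_2)=cp^{-s}$. The differences of their functions $h,P,Q$ are linear in $\phi$ and, by rotational symmetry, independent of $x\in\partial B_R$. Taking $p=3N+1$ proves (i). For (ii) there are two cases.

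\textbf{Case 1: $K\le L$.} Let $\kappa=K$, $n\ge2K$ and $p=6n+1$. We require the coefficients of $h_1-h_2$, or of $Q_1-Q_2$ respectively, to vanish to order $n$ at $\zeta=0$. Now use \eqref{tail}, \eqref{TI} and the boundedness of $\zeta\log^2\zeta$ on $(0,1]$. They show that both discrepancies in (ii) are at most $(C_1K/n)^{2n}$ on $[k_0,K]$, for some $C_1\ge2$.

Put $\tau=L/K\ge1$ and $n=\lceil4C_1N_\epsilon\rceil\le CN_\epsilon$. Then
\[
\frac n{C_1K}\ge\frac{4\tau}{\log(e+\tau)}\ge(e+\tau)^{1/2}.
\]
Hence $n\ge2K$ and $(C_1K/n)^{2n}\le(e+\tau)^{-N_\epsilon}=\epsilon$.

\textbf{Case 2: $K>L$.} Here $N_\epsilon$ is comparable to $L$. Fix $\chi\ge0$ in $C_c^\infty(\Omega_0)$, equal to $1$ near $0$, and put
\begin{equation}\label{ab}
\alpha=\chi e^{-n|y|^2},\qquad\beta=\alpha\cos(ny_1),\qquad\phi_\pm=cn^{1/2-s}(\alpha\pm\beta)\ge0.
\end{equation}
For large $n$, the $L^2$ norms of $\alpha$ and $\beta$ are comparable to $n^{-1/2}$, and their $H^s$ norms are $O(n^{s-1/2})$. So $f_1,f_2\in\mathcal C$ for small $c$, and $d(f_1,f_2)\ge cn^{-s}$.

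If $q=0$, the data are $I=|h|^2$ and $V=0$. If $g=0$, they are $I=Q$ and $V=Q^2+|P|^2$. Since $|A+B|^2-|A-B|^2=4\Re(A\bar B)$, in both cases
\[
|I_1-I_2|+|V_1-V_2|\le Cn\Big(\Big|\int|G_k|^2\beta\Big|+\sum_{l=1}^2\Big|\int G_k^l\alpha\Big|\Big|\int G_k^l\beta\Big|\Big).
\]
All these integrals are bounded. By Lemma \ref{osc}, the right side is at most $Cne^{-cn}$ for all $k\ge k_0$. Take $n$ to be a large fixed multiple of $L$.
\end{proof}

\begin{rem}
The nine statistics of \cite{CLSWZ} include $I$ and $V$, so Theorem \ref{main} applies to them. They are polynomials in the real and imaginary parts of $h,P,Q$ and of the known reference fields. By Theorem \ref{lower}, bounded reference fields therefore cannot improve the order in \eqref{mainest} on a fixed band, although they fix the sign of $g$. Without them, extending the band beyond $K=L$ gains at most a constant factor, and no H\"older estimate holds even for $K=\infty$.
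\end{rem}

\section{Recovery from a single statistic}\label{s4}
So far $V$ has served to split $I$ into $|h|^2$ and $Q$. For smooth sources we can use instead the inequality
\begin{equation}\label{key}
|Q_1-Q_2|\le|I_1-I_2|+|h_1^2-h_2^2|\le|I_1-I_2|+|S_1-S_2|+|P_1-P_2|.
\end{equation}
The point is that the kernel of $P$ oscillates, while the kernel of $Q$ does not.

Let $\phi\in C^\infty(\R^2)$ vanish outside $\Omega_0$, and let $l\in\{1,2\}$. In polar coordinates about $x$,
\begin{equation}\label{polar}
\int G_k^l\phi=\int e^{\ii lkr}\,\big[e^{-\ii lkr}G_k^l\big]\,r\int_{|\omega|=1}\phi(x+r\omega)\dd\omega\dd r.
\end{equation}
The bracket is holomorphic in $r$ and bounded on a fixed neighbourhood of $[r_0,2R]$, uniformly for $k\ge k_0$. Integration by parts shows that \eqref{polar} is $O(k^{-\infty})$ as $k\to\infty$.

On the other hand, the expansion of $J_0^2+Y_0^2$ and its remainder bound \cite[(10.18.17)]{DLMF} state that, for every $p\ge1$,
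\begin{equation}\label{Nich}
\Big||G_k|^2-\sum_{j<p}\frac{c_j}{(kr)^{2j+1}}\Big|\le\frac{|c_p|}{(kr)^{2p+1}},\qquad c_j=\frac{(-1)^j((2j-1)!!)^3}{8\pi\cdot8^jj!}.
\end{equation}
The leading kernel $1/r$ is the one used in \cite{LHL} on an open set of receivers. On a curve we need all the terms. Note that $|c_j|\ge c$ and $|c_p|\le(Cp)^{2p}$. We write
\[
\mu_j=\int|x-y|^{-2j-1}(q_1-q_2)(y)\dd y.
\]

\begin{thm}\label{single}
Let $X\subset\partial B_R$ be infinite, and let $\K\subset(0,\infty)$ be bounded and infinite. Then $g_1=\pm g_2$ and $q_1=q_2$ in each of the following cases.

(i) $I_1=I_2$ on $X\times\K$, and at least one of $q_1-q_2$, $g_1-g_2$, $g_1+g_2$ belongs to $C^\infty(\R^2)$.

(ii) $V_1=V_2$ on $X\times\K$, the functions $g_i,q_i$ belong to $C^\infty(\R^2)$, and $q_1\ne0$.
\end{thm}
\begin{proof}
Fix $x\in X$. In case (i), Lemma \ref{qual} and \eqref{TI} give $I_1=I_2$ and $S_1=S_2$ for all $k$. Thus
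\[
(h_1-h_2)(h_1+h_2)=P_2-P_1.
\]
Under any of the three assumptions, this function is $O(k^{-\infty})$. By \eqref{key}, so is $Q_1-Q_2$.

In case (ii), $V$ is a logarithmic polynomial of degree four by \eqref{V}, so $V_1=V_2$ for all $k$. Moreover $V_i=Q_i^2+O(k^{-\infty})$, and $k(Q_1+Q_2)$ has a positive limit. Again $Q_1-Q_2=O(k^{-\infty})$.

In both cases \eqref{Nich} shows that all $\mu_j$ vanish. The functions $r^{-2j-1}$ span a dense subspace of $C[r_0,2R]$, by the Weierstrass theorem. Hence $Q_1=Q_2$ and $v_1=v_2$ for all $k$.

In case (i) it follows that $|h_1|^2=|h_2|^2$, so $m_1^2=m_2^2$. In case (ii), the coefficient of $\lambda^4$ in $(4\pi)^4V$ is $2v^2+4vm^2$. Since $v_1=\int q_1>0$ at $\zeta=0$, we again get $m_1^2=m_2^2$. We conclude as in Theorem \ref{uniq}.
\end{proof}

\begin{thm}\label{gevrey}
Let $0<\theta<\gamma<1$. Let $f_1,f_2\in\mathcal C$ satisfy $|\partial^\nu q_i|\le M^{|\nu|+1}(|\nu|!)^{1/\gamma}$ on $\R^2$ for all multi-indices $\nu$. If $|I_1-I_2|\le\epsilon\le e^{-1}$ on $\Gamma\times[k_0,k_1]$, then
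\[
d(f_1,f_2)\le CL^{-\theta s}.
\]
Here and in the proof the constants may also depend on $\theta$ and $\gamma$.
\end{thm}
\begin{proof}
We may assume that $L$ is large. Choose $\vartheta<1$ and $\theta'$ with $\theta<\theta'<\gamma\vartheta$. Put $k_*=L^\vartheta$ and $p=\lceil L^{\theta'}\rceil$. Fix $x\in\Gamma$ and take $\kappa=k_1$. We show that $V_1-V_2$ is small, so that Theorem \ref{main} applies.

\textbf{Step 1: high frequencies.} Apply Lemma \ref{quant} with the least $n\ge2k_1$ such that $(k_1/n)^{2n}\le\epsilon$. Since $n=o(L)$, the coefficients of $I_1-I_2$ are at most $e^{-L/2}$ on the unit disc. By \eqref{growth} they are at most $e^{o(L)}$ on $|\zeta|=L^{1+\vartheta}$. As $2\vartheta<1+\vartheta$, the three circles theorem and \eqref{TI} give
\begin{equation}\label{IS}
|I_1-I_2|+|S_1-S_2|\le e^{-cL}\qquad\text{on }[k_0,2k_*].
\end{equation}
Integrating by parts $j$ times in \eqref{polar} gives $|P_i|\le C^{j+1}(j!)^{1/\gamma}k^{-j}$. Optimizing in $j$, we get $|P_i|\le C\exp(-ck^\gamma)$. By \eqref{key},
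\[
|Q_1-Q_2|\le\exp(-cL^{\gamma\vartheta})\qquad\text{on }[k_*,2k_*].
\]

\textbf{Step 2: the moments $\mu_j$.} Put $z=(k_*/k)^2$. The last bound, \eqref{Nich} and $p\log L=o(L^{\gamma\vartheta})$ imply
\[
\Big|\sum_{j<p}c_j\mu_jk_*^{-2j}z^j\Big|\le(Cp/k_*)^{2p},\qquad\tfrac14\le z\le1.
\]
By \eqref{Lag}, each coefficient obeys the same bound with a larger $C$. Let $p'=\lfloor(\vartheta-\theta')p/2\rfloor$. For $j\le p'$ we obtain
\[
|\mu_j|\le C^pL^{-2(\vartheta-\theta')p}k_*^{2j}\le C^pL^{-(\vartheta-\theta')p}.
\]

\textbf{Step 3: return to the measured band.} Let $k\in[k_0,k_1]$. As a function of $r^{-2}$, the kernel $r|G_k|^2$ has a uniformly bounded holomorphic extension to a fixed neighbourhood of $[(2R)^{-2},r_0^{-2}]$. By Bernstein's approximation theorem, it lies within $Ce^{-cp'}$ of a polynomial of degree $p'$ on this interval. The coefficients of that polynomial are at most $C^p$, by \eqref{Lag}. Hence
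\[
|Q_1-Q_2|\le Ce^{-cp'}+C^pL^{-(\vartheta-\theta')p}\le e^{-cp}.
\]
Now $|h|^2=I-Q$, so \eqref{IS} and \eqref{V} give $|I_1-I_2|+|V_1-V_2|\le e^{-cp}$ on $\Gamma\times[k_0,k_1]$. Theorem \ref{main} yields $d(f_1,f_2)\le C(\log p/p)^s\le CL^{-\theta s}$.
\end{proof}

\begin{rem}
The function $I$ depends only on the first two moments of the noise. Theorems \ref{single}(i) and \ref{gevrey} therefore hold for every real centred noise with covariance $\delta(y-y')$.
\end{rem}

\section{The three-dimensional problem}\label{s5}
In this section $\Omega_0=(-a,a)^3$, and $\Pi$ is a plane disjoint from $\overline{\Omega_0}$. The field on $\Pi$ is given by \eqref{mild} with $G_k=e^{\ii kr}/r$; we omit the constant factor $-1/(4\pi)$. Formulas \eqref{hPQ} and \eqref{V} remain valid. There is no branch point at $k=0$, so the operator $\mathcal T$ is not available. Put
\[
w_\phi(x,k)=\int\frac{e^{\ii kr}}r\phi(y)\dd y,\qquad U_\phi=w_\phi(\cdot,0),\qquad[\phi]=\int\phi.
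\]

\begin{lem}\label{fact}
Let $\phi\in L^2$ be real, nonzero and supported in $\overline{\Omega_0}$. There are $j\ge0$ and a real $\psi\in L^2$, supported in $\overline{\Omega_0}$, such that $U_\psi\not\equiv0$ on $\Pi$ and
\[
w_\phi(x,k)=(-k^2)^j\big(U_\psi(x)+\ii k[\psi]+O(k^2)\big),\qquad x\in\Pi,\quad k\to0.
\]
\end{lem}
\begin{proof}
Suppose $U_\phi=0$ on $\Pi$. By the maximum principle, $U_\phi$ vanishes in the half-space not containing $\Omega_0$, and hence everywhere outside $\overline{\Omega_0}$. Then $\phi=\Delta\phi'$, where $\phi'=-U_\phi/(4\pi)$ satisfies the same hypotheses as $\phi$. This step can be repeated only finitely often, because the nonzero entire function $\hat\phi$ vanishes to finite order at $0$. So $\phi=\Delta^j\psi$ with $U_\psi\not\equiv0$ on $\Pi$, and $w_\phi=(-k^2)^jw_\psi$ there.
\end{proof}

\begin{thm}\label{three}
Let $X$ be a nonempty relatively open subset of $\Pi$, and let $\K\subset(0,\infty)$ be bounded and infinite.

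(i) If $I_1=I_2$ on $X\times\K$, then $g_1=\pm g_2$.

(ii) If also $V_1=V_2$ on $X\times\K$, then $q_1=q_2$.

(iii) There are smooth sources with $q_1\ne q_2$ and $I_1=I_2$ on $\Pi\times(0,\infty)$.
\end{thm}
\begin{proof}
The data extend to entire functions of $k$ and are real analytic in $x$. So the assumed equalities hold on $\Pi\times\R$.

(i) Here $Q$ does not depend on $k$, and $h\to0$ as $k\to\infty$ by the Riemann--Lebesgue lemma. Hence $Q_1=Q_2$ and $|h_1|=|h_2|$, that is,
\[
\Re\big(w_{g_1-g_2}\overline{w_{g_1+g_2}}\big)=0.
\]
Suppose that neither $g_1-g_2$ nor $g_1+g_2$ vanishes, and let $\psi,\psi'$ be given for them by Lemma \ref{fact}. The lowest power of $k$ yields $U_\psi U_{\psi'}=0$ on $\Pi$. This is impossible for two nonzero real analytic functions.

(ii) Now $h_1^2=h_2^2$, and \eqref{V} gives $|S_1|=|S_2|$. Thus
\begin{equation}\label{orth}
\Re\big((P_1-P_2)\overline{(S_1+S_2)}\big)=0.
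\end{equation}
Suppose $q_1\ne q_2$, and apply Lemma \ref{fact} to $q_1-q_2$. At $k=0$ we have $P_1-P_2=Q_1-Q_2=0$. Also $\partial_k(P_1-P_2)=2\ii w_{q_1-q_2}(x,2k)$. Therefore
\[
P_1-P_2=2(-4)^jk^{2j+1}\Big(\frac{\ii U_\psi}{2j+1}-\frac{k[\psi]}{j+1}+O(k^2)\Big).
\]
Moreover $S_1+S_2=b_0+\ii kb_1+O(k^2)$, where
\[
b_0=\int\frac{q_1+q_2}{r^2}\dd y+2U_{g_1}^2,\qquad b_1=2U_{q_1+q_2}+4[g_1]U_{g_1}.
\]
The coefficient of $k^{2j+2}$ in \eqref{orth} gives
\begin{equation}\label{rel}
(j+1)U_\psi b_1=(2j+1)[\psi]b_0\qquad\text{on }\Pi.
\end{equation}
Let $c_*=[q_1+q_2]+2[g_1]^2$. It is positive because the $q_i$ are nonnegative and distinct. As $|x|\to\infty$ in $\Pi$,
\[
|x|^2b_0\to c_*,\qquad|x|b_1\to2c_*,\qquad|x|U_\psi\to[\psi].
\]
So \eqref{rel} gives $(2j+2)[\psi]=(2j+1)[\psi]$, and $[\psi]=0$. Then $U_\psi b_1=0$ on $\Pi$. Since $b_1>0$ for large $|x|$, analyticity forces $U_\psi\equiv0$ on $\Pi$, a contradiction.

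(iii) Choose coordinates with $\Pi=\{y_3=0\}$. For $x\in\Pi$ we have $(\Delta_y+y_3^{-1}\partial_{y_3})r^{-2}=0$ in $\Omega_0$. Take $\psi\in C_c^\infty(\Omega_0)$ such that $\phi=\Delta\psi-\partial_{y_3}(\psi/y_3)$ is nonzero. Then $\int r^{-2}\phi=0$ on $\Pi$. Let $g_1=g_2=0$, choose $q_2\in C_c^\infty(\Omega_0)$ with $q_2\ge|\phi|$, and put $q_1=q_2+\phi$.
\end{proof}

\section{Conclusion}\label{s6}
In the plane, the mean and variance of the intensity determine a random source up to the sign of its mean, with the optimal estimate \eqref{mainest}. This settles the stability question of \cite{CLSWZ} without reference sources. For smooth sources the mean intensity already separates the two unknowns, and this fails in three dimensions.

We do not know whether smoothness can be dropped from Theorem \ref{single}, or whether the exponent in Theorem \ref{gevrey} can be improved. In three dimensions we have proved uniqueness only, and only for a planar detector. The formulas of Section \ref{s2} have not been tested numerically.

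\section{Appendix}
\begin{lem}\label{osc}
Let $\alpha,\beta$ be as in \eqref{ab}, and let $x\in\partial B_R$, $k\ge k_0$ and $l\in\{1,2\}$. Each of the integrals
\[
\int G_k^l\alpha\quad(lk\ge n/2),\qquad\int G_k^l\beta\quad(lk\le n/2),\qquad\int|G_k|^2\beta
\]
has modulus at most $Ce^{-cn}$.
\end{lem}
\begin{proof}
The function $r=\sqrt{(x-y)\cdot(x-y)}$ is holomorphic in a fixed complex ball about $y=0$. On that ball and on $\Omega_0$, the functions $e^{-\ii kr}H_0^{(1)}(kr)$ and $e^{\ii kr}H_0^{(2)}(kr)$ are bounded uniformly for $k\ge k_0$. So each integral is a sum of at most two terms
\[
\int\chi(y)B(y)e^{-ny\cdot y+\ii\Phi(y)}\dd y,\qquad\Phi=\omega r+\tau ny_1,
\]
where $B$ is uniformly bounded and is holomorphic in the ball. Here either $\tau=0$ and $\omega\ge n/2$, or $\tau=\pm1$ and $0\le\omega\le n/2$. In both cases $|\nabla\Phi(0)|\ge(\omega+n)/3$, and the second derivatives of $\Phi$ are $O(\omega+n)$.

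Let $\mathbf e=\nabla\Phi(0)/|\nabla\Phi(0)|$. Fix a small $\delta>0$ such that $\chi=1$ and $\mathbf e\cdot\nabla\Phi\ge(\omega+n)/4$ for real $|y|\le2\delta$. Let $0\le\chi_1\le1$ be smooth, supported in $|y|<2\delta$, and equal to $1$ for $|y|\le\delta$. By Cauchy's theorem on each line parallel to $\mathbf e$, we may move the integration to the points $y+\ii t\chi_1(y)\mathbf e$, with a bounded Jacobian. For a small fixed $t>0$, the real part of the exponent there is at most
\[
-n|y|^2+nt^2\chi_1^2-(\omega+n)\big(t\chi_1/4-Ct^2\chi_1^2\big)\le-n\big(|y|^2+t\chi_1/8\big)\le-cn.\qedhere
\]
\end{proof}

\end{document}
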